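# Optimal Polling for Multi-Episode Group Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinator serves the same $N$ participants for $E$ episodes. In each episode it seeks a lottery over plans that minimizes the largest dissatisfaction. Utilities are linear in a known representation. The coordinator may poll the whole group $T$ times per episode, receiving one number per person, and may interview a small panel in full. We prove that, for large groups and accurate ratings, the optimal total gap is $\tilde\Theta(\sqrt E/T^2)$. The upper bound has no dependence on rank, spectrum or encoder dimension, and its panel grows only polylogarithmically with $N$. The lower bound allows arbitrary personalized questions with short answers, and a far larger panel. For a single episode, accuracy $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-1/2})$ polls, improving on the $\tilde O(\varepsilon^{-2/3})$ of ball acceleration. The optimal gap becomes $\tilde\Theta(E/T^2)$ if participants are replaced between episodes, and $\tilde\Theta(E/T)$ if there is no representation.

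## 1 Introduction

Automated mediation is limited by the attention of the people it serves. A random sample suffices to estimate average welfare. Protecting the worst-off participant is harder, because that person may be anyone and changes with the proposal. How many times must everyone be consulted?

Anonymous (2027) pose this problem for a fixed group facing a sequence of combinatorial decisions, with utilities bilinear in latent preferences and encoder features. Their coordinator estimates every participant's preferences. Its regret bound depends on the latent rank and a spectral dimension, and assumes that its own trajectory is sufficiently exciting and contracting. Their main experimental measure is the total gap $G_{\rm total}$ between the delivered plans and the fairest ones. They give no lower bound for it.

We determine the optimal $G_{\rm total}$ in large groups, when the coordinator may also question a few people at length. A fair decision then requires much less than learning everyone's preferences. Our contributions are as follows.

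- *A dimension-free coordinator.* It achieves $G_{\rm total}=\tilde O(\sqrt E/T^2)$ on arbitrary option sets, with additive terms for rating noise and bias (Theorem 1).

- *A matching lower bound for every question format.* With arbitrary adaptive questions and $b$-bit answers, $G_{\rm total}=\Omega(\sqrt{E/b}/T^2)$ (Theorem 2). So scalar ratings are optimal, up to logarithms, among all short answers, including answers in natural language.

- *The value of each modeling ingredient.* The representation improves the optimal gap by a factor $T$. Persistence of the participants improves it by a further factor $\sqrt E$ (Theorem 3).

## 2 Related Work

Language-model mediation has been tested with thousands of people (Tessler et al., 2024), and recent theory asks how little each must say. Sampling suffices for moments of the preference distribution (Ge et al., 2026), for representative panels (Brustle et al., 2025), and for proportional guarantees (Chooi et al., 2026). Our guarantee covers every individual. Choo et al. (2026) seek a unanimously acceptable lottery by eliciting some agents fully and checking candidates against the rest. Their bounds depend polynomially on the number of alternatives.

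A single episode is the problem of minimizing a maximum of $N$ affine functions. A poll is a matrix–vector product, and an interview reads one row. Ball acceleration uses $\tilde O(\varepsilon^{-2/3})$ polls and $\tilde O(\varepsilon^{-2})$ rows (Carmon et al., 2021; Asi et al., 2021). The exponent $2/3$ is optimal for deterministic methods when left and right products are charged equally (Kornowski & Shamir, 2024; Karmarkar et al., 2026). We reduce the polls to $\tilde O(\varepsilon^{-1/2})$ while keeping $\tilde O(\varepsilon^{-2})$ rows, and show that no polynomial increase in rows helps further.

The closest algorithm is that of Carmon et al. (2024). To save running time after reading the whole matrix, they predict losses from a reference point and a sketch, and they make the iterates independent of that sketch. We borrow both ideas. We combine them with the reweighting of Clarkson (1995) and a median-of-means sketch (Alon et al., 1999) that grows across episodes.

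Our lower bound uses a chain of differences (Nesterov, 2004) hidden among many components, as in Carmon et al. (2021). Stored answers would expose such a chain, so we spread each link over many weakly correlated participants. The fact that detecting correlation $\rho$ takes about $\rho^{-2}$ bits is familiar from communication complexity (Hadar et al., 2019). The work here is to show that answers collected before a link is found remain useless afterwards.

## 3 Methods: Poll-and-Interview Coordinator

### 3.1 Setting

In the model of Anonymous (2027), a plan $x$ selects one option per decision and has utility $\phi_i^\top W^\star H^{(e)}(x)$, where $H^{(e)}(x)$ sums the features of the selected options. Put $\theta_i=W^{\star\top}\phi_i\in\mathbb R^{d_h}$, and choose units so that $\|\theta_i\|\le1$ and $\|H^{(e)}(x)\|\le1$.

We identify a lottery over plans with its mean feature vector $z\in\mathcal Z_e:=\operatorname{conv}\{H^{(e)}(x)\}$. If the coordinator delivers $\hat z_e$, define

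$$D_i(z)=U_i^{\max}-\langle\theta_i,z\rangle,\qquad \Phi_e(z)=\max_iD_i(z),\qquad G_e=\Phi_e(\hat z_e)-\Phi_e^\star .$$

Here $U_i^{\max}=\max_{z\in\mathcal Z_e}\langle\theta_i,z\rangle$ and $\Phi_e^\star=\min_{\mathcal Z_e}\Phi_e$. We call $D_i$ the *divergence*, and set $G_{\rm total}=\sum_eG_e$. Replacing every $U_i^{\max}$ by $1$ gives the *welfare variant*, which maximizes the smallest utility.

The coordinator has two sources of information.

- A *poll* shows one item to everyone. For a lottery, each participant reports their divergence. For a random *probe* $q\in\mathbb R^{d_h}$, each reports $\langle\theta_i,q\rangle$.
- An *interview* reveals one chosen $\theta_i$.

This protocol adds lotteries, probes and interviews to the original one. It also uses divergence ratings, which amount to utility ratings together with a rating of one's own favorite plan. A dimension-free bound needs something like interviews: even for $N=1$, far fewer than $d_h$ ratings cannot locate a favorite point in the ball.

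### 3.2 Coordinator

The coordinator searches for the smallest feasible divergence level $\lambda$. Its candidate is the minimum-norm lottery satisfying the constraints found so far. Three effects multiply.

1. *Slow movement.* Most consecutive polled candidates are within $\tilde O(T^{-1/2})$ of each other.
2. *Prediction.* By episode $e$ there are about $eT$ stored probes. They predict how each rating changes between candidates, with error $\tilde O((eT)^{-1/2})$ per unit distance. Larger objections are found without a poll.
3. *Rotation.* Reweighting spreads the remaining objections over different people, so averaging the candidates reduces them by another factor $\tilde O(1/T)$.

Parameters are listed in Appendix A.1. Given probes $q_s$ and ratings $a_{is}$, let $\operatorname{Pred}_i(u)$ be the median of $8L$ block means of $a_{is}\langle q_s,u\rangle$.

**Algorithm 1** (episode $e$)

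1. Poll $\lfloor T/2\rfloor$ new probes. Store the answers with those from earlier episodes.
2. Set $[\lambda_-,\lambda_+]=[0,2]$ and let $\hat z_e$ be any lottery.
3. Repeat $B$ times: run Test at the midpoint $\lambda$. If it reports *infeasible*, set $\lambda_-=\lambda$. Otherwise set $\lambda_+=\lambda$ and let $\hat z_e$ be its output.

**Test($\lambda$).** Write $\ell_i=D_i-\lambda$. Start with $\mathcal C=\mathcal Z_e$ and weights $w_i=1$. Throughout, $z$ is the minimum-norm point of $\mathcal C$. To *cut with $i$*, replace $\mathcal C$ by $\mathcal C\cap\{\ell_i\le0\}$, report *infeasible* if this is empty, and otherwise return to step (a) with the same $t$.

Poll $z_0=z$. Let $\tilde\ell_{i,t}$ denote the reported value of $\ell_i(z_t)$. For $t=1,\dots,\tau$:

- **(a) Screen.** Set $\Delta=\Delta_0+\kappa\|z-z_{t-1}\|$ and $\hat\ell_i=\tilde\ell_{i,t-1}-\operatorname{Pred}_i(z-z_{t-1})$. Draw fresh independent $\xi_i\sim\mathrm{Exp}(1)$. Interview everyone whose score $\hat\ell_i+\Delta\xi_i$ is within $2\Delta$ of the largest. Among them, let $i^\star$ maximize $\ell_i(z)+\Delta\xi_i$. If $\ell_{i^\star}(z)>\alpha$, cut with $i^\star$.
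- **(b) Sample.** For $s=1,\dots,\tau$, draw $i$ with probability proportional to $w_i$ and interview them. If $\ell_i(z)>\alpha\sqrt s$, cut with $i$.
- **(c) Poll** $z_t=z$. Call round $t$ *calm* if $\|z_t-z_{t-1}\|^2\le2/\tau$. If it is calm, multiply each $w_i$ by $\exp(\eta\tilde\ell_{i,t})$.

Return the average of $z_t$ over the calm rounds.

Below, $c$ and $C$ denote absolute constants, and $\tilde O$ hides only powers of $\log(NET/\delta)$.

**Theorem 1.** *Assume conditions (A1)–(A3) of Appendix B.1: bounded linear utilities, ratings with bias at most $\beta$ and noise scale $\sigma$, and isotropic probes. Let $0<\delta\le1/2$ and $T\ge C\log(NE/\delta)$. With probability at least $1-\delta$, in every episode $e$, Algorithm 1 uses at most $T$ polls and $\tilde O(eT^4)$ interviews, and*

$$G_e\le\tilde O\Big(\frac1{\sqrt e\,T^2}+\frac\sigma{\sqrt T}+\beta\Big).$$

*In particular, exact ratings give $G_{\rm total}=\tilde O(\sqrt E/T^2)$. The same holds for the welfare variant.*

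Each cut requires one convex quadratic program over the option marginals.

The rank $r$ of $W^\star$ affects only the cost of interviews. With exact ratings, at most $r$ questions find the projection of $\theta_i$ onto the span of earlier interviewees. One random question then detects, almost surely, whether anything remains. Something remains at most $r$ times, so $n$ interviews cost at most $rd_h+(r+1)n$ ratings.

If a single plan is required, sample the decisions independently from their marginals. By Hoeffding's lemma, this adds at most $(\frac12\log N\sum_j\mathrm{diam}_j^2)^{1/2}$ to the expected gap, where $\mathrm{diam}_j$ is the feature diameter of decision $j$.

## 4 Optimality Results

### 4.1 Arbitrary questions

In a *$b$-bit poll*, the coordinator chooses for each participant a measurable function of $\theta_i$ with at most $2^b$ values, and receives all the answers. The functions may depend on everything seen before the poll.

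**Theorem 2.** *Let $b,n,E,T\ge1$ and $N\ge Cnb^2E^3T^{15}$. Consider any randomized coordinator that makes $T$ polls of $b$ bits per episode and $n$ interviews in total. There is an instance satisfying (A1), with binary decisions and $d_h=O(bET^4\log N)$, on which*

$$\mathbb E\,G_{\rm total}\ge c\,\frac{\sqrt{E/b}}{T^2}.$$

*The same holds for the welfare variant. For that variant it also holds, with $b=1$, if each poll instead returns the exact value of a chosen linear functional of each $\theta_i$.*

Rounding ratings to precision $1/(\sqrt E\,T^2)$ is covered by $\beta$ in Theorem 1. With Gaussian probes, all answers then have $\tilde O(1)$ bits with high probability. The two theorems therefore match up to logarithms once $N$ exceeds a fixed polynomial in $E$ and $T$.

Equivalently, an average gap of $\varepsilon$ over $E\le\varepsilon^{-2}$ episodes takes

$$\tilde\Theta\big(E^{3/4}\varepsilon^{-1/2}\big)$$

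polls in total. Running ball acceleration in each episode takes $\tilde O(E\varepsilon^{-2/3})$.

### 4.2 Contrast conditions

**Theorem 3.**

*(a) New participants. If the participants are replaced in each episode, the optimal total gap is $\tilde O(E/T^2)$ and $\Omega(E/(\sqrt b\,T^2))$, under the single-episode hypotheses of Theorems 1 and 2 with accurate ratings.*

*(b) No representation. Suppose each episode has $K$ fresh options with arbitrary utilities in $[0,1]$, and an interview reveals a participant's current utilities. One-bit polls and $\tilde O(T^4\log 2K)$ interviews per episode give $G_{\rm total}=O(E\log(2N)/T)$ with probability $1-\delta$. Conversely, every coordinator with $b$-bit polls has $\mathbb E\,G_{\rm total}\ge cE/T$ on some instance with $\log K\le\operatorname{poly}(b,T,\log N)$, provided $N/n$ exceeds a fixed polynomial in $b,T,\log N$.*

**Table 1:** Optimal total gap in large groups, up to logarithms.

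| Condition | $G_{\rm total}$ |
|---|---|
| Representation, same participants | $\sqrt E/T^2$ |
| Representation, new participants | $E/T^2$ |
| No representation | $E/T$ |

## 5 Conclusions

With a bounded linear representation and a small panel, the number of times a large group must be polled has a sharp, dimension-free answer. No other format of short answers improves it.

Several questions remain open. We do not show that the noise term in Theorem 1 is optimal, and it dominates unless $\sigma\lesssim E^{-1/2}T^{-3/2}$. The population threshold in Theorem 2 is large and has not been optimized. That theorem also leaves room for faster rates in low dimension, and for savings in the average number of answers when polls may address subsets of the group.

## AI Use Statement

An AI system produced the results and the text. No experiments were run, and the proofs have not been machine-checked.

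## Ethics Statement

The results assume truthful answers. Interviews fall mainly on dissatisfied participants, who therefore bear more of the effort and the loss of privacy.

## References

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

Anonymous. Representation-guided preference learning for multi-episode group decision-making. Submitted to ICLR, 2027.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

J. Brustle, S. Fioravanti, T. Ponitka, and J. Vollen. The panel complexity of sortition: Is 12 angry men enough? arXiv:2504.20508, 2025.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

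D. Choo, P. W. Goldberg, and N. Teh. Learning unanimously acceptable lotteries via queries. arXiv:2604.17505, 2026.

J. Chooi, P. Gölz, A. D. Procaccia, B. Schiffer, and S. Zhang. Finding common ground in a sea of alternatives. arXiv:2603.16751, 2026.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2003.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

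E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

M. H. Tessler et al. AI can help humans find common ground in democratic deliberation. *Science*, 2024.

## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $N,E,T$ | participants, episodes, polls per episode |
| $n,b$ | interviews, bits per answer |
| $\beta,\sigma$ | rating bias and noise |
| $B,\tau,\alpha$ | tests per episode, rounds per test, cut tolerance |
| $\Delta,\Gamma$ | prediction error bound, violation bound in calm rounds |
| $k,\rho,M$ | chain length, correlation, expected participants per link |

### A.1 Parameter choices

Let $L=\lceil C\log(NET/\delta)\rceil$. In episode $e$, set

$$m=e\lfloor T/2\rfloor,\qquad \alpha=\frac1{\sqrt e\,T^2},\qquad B=\lceil\log_2(2/\alpha)\rceil,\qquad \tau=\lfloor T/(2B)\rfloor-1,$$

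$$\kappa=\beta+26\sqrt{L/m},\qquad \Delta_0=\alpha+\beta+\sigma\sqrt{2L},$$

$$\Gamma=\alpha+L\big(\Delta_0+\kappa\sqrt{2/\tau}\big),\qquad \eta=\frac1{\Gamma+\sigma\sqrt\tau}.$$

The hypothesis on $T$ gives $m\ge8L$ and $\tau\ge T/(4B)$. An episode uses at most $\lfloor T/2\rfloor+B(\tau+1)\le T$ polls.

## B Theory: Assumptions and Proofs

### B.1 Formal Assumptions

**(A1) Bounded linear utilities.** Every $\theta_i$ and every $\mathcal Z_e$ lies in the Euclidean unit ball. They are fixed in advance, and the options of episode $e$ are revealed when it starts. Interviews are exact.

**(A2) Ratings.** A poll of a lottery $z$ returns $D_i(z)+\nu_i$. The error vector is drawn afresh from a law that may depend on the episode and the polled item. For each $i$, $|\mathbb E\nu_i|\le\beta\le1$ and $\nu_i-\mathbb E\nu_i$ is $\sigma$-sub-Gaussian. Errors may be correlated across participants.

**(A3) Probes.** Probes are i.i.d., with $\mathbb E\,qq^\top=I$ and $\mathbb E\langle q,u\rangle^4\le3$ for unit $u$. Their ratings have errors as in (A2), with noise scale at most $1$.

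Gaussian probes satisfy these moment conditions. If a pilot set of options affinely spans the feature space, any probe is a multiple of the difference between a lottery on that set and the uniform lottery. So exact ratings of lotteries suffice to implement (A3). The multiple amplifies errors, so for noisy ratings (A3) is a real restriction.

### B.2 Proof of Theorem 1

A *pass* is one execution of step (a), together with step (b) if it is reached.

**Lemma 1 (Movement).** *A test has at most $\alpha^{-2}+\tau+1$ passes and makes at most $\alpha^{-2}+\tau(\tau+1)$ draws in step (b). If it returns a lottery, at least $\tau/2$ rounds were calm.*

*Proof.* If $z$ is the minimum-norm point of a convex set containing $z'$, then

$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2 .$$

The sets $\mathcal C$ decrease and lie in the unit ball. So along any subsequence of candidates, the squared steps sum to at most $1$. Applied to $z_0,\dots,z_\tau$, this proves the last claim.

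Each $\ell_i$ is $1$-Lipschitz. A cut that leaves $\mathcal C$ nonempty therefore moves $z$ by more than $\alpha$, and by more than $\alpha\sqrt s$ if it occurs at draw $s$. There are at most $\alpha^{-2}$ such cuts, and their passes use at most $\alpha^{-2}$ draws in total. At most $\tau$ passes end without a cut, and at most one empties $\mathcal C$. ∎

**Lemma 2 (Prediction).** *For fixed $i$ and $u$, $|\operatorname{Pred}_i(u)-\langle\theta_i,u\rangle|\le\kappa\|u\|$ with probability at least $1-\exp(-L)$.*

*Proof.* By (A3), the variable $a_{is}\langle q_s,u\rangle$ has mean within $\beta\|u\|$ of $\langle\theta_i,u\rangle$. By Cauchy–Schwarz, its second moment is at most $(2\cdot3+2\cdot2)\|u\|^2$. Each block has at least $m/(16L)$ terms. By Chebyshev's inequality, its mean deviates by more than $26\sqrt{L/m}\,\|u\|$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the $8L$ blocks do so with probability at most $\exp(-L)$. ∎

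**Lemma 3 (Short lists).** *Fix reals $\ell_i$ and $\Delta>0$. With probability at least $1-2\exp(-L)$, at most $110L$ of the scores $\ell_i+\Delta\xi_i$ are within $4\Delta$ of the largest.*

*Proof.* Assume $N>L$, and choose $h$ so that the expected number of scores above $h$ is $L$. Some score exceeds $h$ except with probability $\exp(-L)$. Lowering the threshold by $4\Delta$ multiplies each tail probability by at most $\exp(4)<55$. A Chernoff bound on the number of scores above $h-4\Delta$ finishes the proof. ∎

**Removing adaptivity.** Define the *ideal run* by letting $i^\star$ maximize $\ell_i(z)+\Delta\xi_i$ over all participants. It shares all randomness with the actual run, but never reads the probe data. Lemma 2 therefore applies to each vector $z-z_{t-1}$ that it generates.

Lemma 1 also holds for the ideal run, so that run has polynomially many passes in $E$ and $T$. By a union bound, the following hold throughout it with probability at least $1-\delta/2$.

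1. Every lottery rating has error at most $\beta+\sigma\sqrt{2L}$, and every prediction satisfies Lemma 2. Hence $|\hat\ell_i-\ell_i(z)|\le\Delta$.
2. Every $\xi_i\le L$, and the conclusion of Lemma 3 holds in every pass.
3. Every pass that ends without a cut satisfies
$$\sum_{s=1}^\tau\bar w\{i:\ell_i(z)>\alpha\sqrt s\}\le L,\tag{1}$$
where $\bar w$ is the normalized weight vector.

For item 3, note that if (1) fails, step (b) finds no cut with probability at most $\exp(-L)$.

By item 1, the list interviewed in step (a) contains the global maximizer of the true score. It contains only participants whose true score is within $4\Delta$ of that maximum. By induction, the actual and ideal runs coincide. Lemma 1 and item 2 bound the interviews in episode $e$ by $O(BL(\alpha^{-2}+\tau^2))=\tilde O(eT^4)$.

**Violations in a calm round.** Step (a) made no cut at $z_t$. So for every $i$,

$$\ell_i(z_t)\le\ell_{i^\star}(z_t)+\Delta\xi_{i^\star}\le\alpha+L\Delta\le\Gamma.\tag{2}$$

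Let $X_i=\ell_i(z_t)_+^2/\alpha^2$. By (1), $\mathbb E_{\bar w}\min(X_i,\tau)\le1+L$ and $\bar w\{X_i>\tau\}\le L/\tau$. Therefore

$$\mathbb E_{\bar w}\,\ell_i(z_t)_+\le\mu:=\alpha\sqrt{1+L}+\Gamma L/\tau.\tag{3}$$

**Averaging.** Let $W=\sum_iw_i$ and $\chi=\eta\beta+\eta^2\sigma^2/2$. We have $\eta\Gamma\le1$, and $\exp(x)\le1+2x_+$ for $x\le1$. So a calm round satisfying (2) and (3) multiplies $W$ by at most $\exp(2\eta\mu+\chi)$ in conditional expectation.

Calmness, (2) and (3) are all determined before the poll. In the ideal run, stop just before the first calm round that violates (2) or (3), and let $n_c$ count the calm rounds so far. Then

$$\frac WN\exp\big(-n_c(2\eta\mu+\chi)\big)\qquad\text{and}\qquad\exp\Big(-\eta\sum_{\rm calm}\nu_{i,t}-n_c\chi\Big)$$

are nonnegative supermartingales starting at $1$. With probability at least $1-\delta/2$, they all stay below $\exp(L)$ in all tests.

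On the event of items 1–3, no stopping occurs. Since $\log w_i\le\log W$ and $\log N\le L$,

$$\eta\sum_{\rm calm}\ell_i(z_t)\le3L+n_c(2\eta\mu+2\chi)\qquad\text{for every }i.$$

The $\ell_i$ are affine and $n_c\ge\tau/2$. So a returned lottery $\bar z$ satisfies

$$\Phi_e(\bar z)-\lambda\le\frac{6L}{\eta\tau}+2\mu+2\beta+\eta\sigma^2=\tilde O\Big(\frac\Gamma\tau+\alpha+\frac\sigma{\sqrt\tau}+\beta\Big).$$

Because $m^{-1/2}\tau^{-3/2}=\tilde O(\alpha)$, the right side is $\tilde O(\alpha+\sigma/\sqrt T+\beta)$.

**Combining.** A report of *infeasible* implies $\lambda<\Phi_e^\star$. Thus $\lambda_-\le\Phi_e^\star$ throughout, and $\lambda_+\le\Phi_e^\star+\alpha$ at the end. The initial lottery has $\Phi_e\le2$, and each replacement obeys the bound above with $\lambda=\lambda_+$. This proves the bound on $G_e$. Summing, with $\sum_{e\le E}1/\sqrt e\le2\sqrt E$, gives the total.

The proof used only that each $D_i$ is affine with gradient $-\theta_i$ and values in $[0,2]$. It therefore covers the welfare variant. ∎

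### B.3 Proof of Theorem 2

We construct a random instance. By averaging, it suffices to treat deterministic coordinators.

**The hidden chains.** Let $k=T+1$, $\rho^2=1/(2bET)$ and $p=M/N$, where $M$ and a dimension $d$ are chosen later. On $\mathbb R^{2d}$, let

$$\gamma=\mathcal N(0,I),\qquad P_u=\mathcal N\big(\rho u,(1-\rho^2)I\big).$$

Draw independent standard Gaussians $y_{e,j}\in\mathbb R^d$ for $e\le E$ and $0\le j\le k$. Write $Y$ for this collection, and put $u_{e,j}=(y_{e,j-1},y_{e,j})$. Given $Y$, draw *types* $g_i=(g_i',g_i'')$, $i\le N$, independently from

$$(1-Ekp)\,\gamma+p\sum_{e\le E}\sum_{j=1}^kP_{u_{e,j}}.\tag{4}$$

Participants drawn from $P_{u_{e,j}}$ form *link* $(e,j)$.

The coordinator is told $y_{e,0}$ when episode $e$ starts. Polls ask about $g_i$, and interviews reveal $g_i$. We treat $b$-bit questions and exact linear questions together, with $b=1$ for the latter.

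A participant's *cell* $A$ is the set of types consistent with their answers so far. For a measure $\pi\ll\gamma$, write

$$\pi[A]=\mathbb E_\gamma\big[\tfrac{d\pi}{d\gamma}\,\big|\,A\big].$$

For finite answers, this is $\pi(A)/\gamma(A)$. For linear answers, $A$ is an affine subspace and $\pi[A]$ is the density ratio of the observed projection.

**Lemma 4 (One participant).** *Ask $g\sim\gamma$ at most $ET$ adaptive questions, obtaining the cell $A$. If $u\sim\gamma$ is independent of $g$ and of the questioning rule, then $\mathbb E\,P_u[A]^2\le2$.*

*Proof.* Gaussian hypercontractivity (Nelson, 1973) states that $u\mapsto\int f\,dP_u$ has $L^2(\gamma)$ norm at most $\|f\|_{L^{1+\rho^2}(\gamma)}$. For finite answers, it gives $\mathbb E_uP_u[A]^2\le\gamma(A)^{-2\rho^2}$. There are at most $2^{bET}$ cells, so concavity gives

$$\mathbb E\,P_u[A]^2\le\sum_A\gamma(A)^{1-2\rho^2}\le2^{2\rho^2bET}=2.$$

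For linear answers, orthonormalize the questions. The answers $x_l$ are then independent standard normals, and $\mathbb E_uP_u[A]^2=\prod_lF(x_l)$. Here $F(x)$ is the mean, over a standard normal $t$, of the squared density ratio of $\mathcal N(\rho t,1-\rho^2)$ to $\mathcal N(0,1)$ at $x$. A Gaussian integral gives $\mathbb EF(x_l)=1/(1-\rho^2)$. The expectation is therefore at most $(1-\rho^2)^{-ET}\le2$. ∎

The next lemma is a discrete form of a standard Hellinger-process bound (Jacod & Shiryaev, 2003). Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. This quantity is at most $\mathrm{TV}(P,Q)$, is at most $\chi^2(P\|Q)/2$, and is subadditive over products.

**Lemma 5 (Sequential comparison).** *Let $P,Q$ be laws of a finite sequence. Let $V$ be the sum, along the sequence, of $h^2$ between their one-step conditional laws. For $0\le v\le1$,*

$$\mathrm{TV}(P,Q)\le Q(V>v)+2\sqrt{2v}.$$

*Proof.* Let $P'$ follow $P$, but switch to $Q$'s conditional laws at the first step that would take the running sum above $v$. Backward induction gives $\int\sqrt{dP'dQ}\ge1-v$, so $\mathrm{TV}(P',Q)\le\sqrt{2v}$. Also $\mathrm{TV}(P,P')\le P'(V>v)\le Q(V>v)+\sqrt{2v}$. ∎

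**Lemma 6 (One link per poll).** *Suppose $N\ge CnM^2ET^7$. For every $d$ and $e$, the joint law of $y_{e,k}$ and the transcript through episode $e$ is within total variation $1/8$ of a law under which $y_{e,k}$ is a standard Gaussian independent of the transcript.*

*Proof.* Fix $e$. Let $Q_j$ be the mixture (4) with $P_{u_{e,j'}}$ replaced by $\gamma$ for all $j'>j$. Let $\mathbb P_j$ be the experiment with types drawn from $Q_j$. The hypothesis gives $Ekp\le1/2$, so

$$p\le1/4,\qquad Q_j\ge\gamma/2,\qquad Q_j\ge Q_{j-1}-p\gamma\ge Q_{j-1}/2.\tag{5}$$

Let $\Pi_j$ be the transcript just before poll $j+1$ of episode $e$, with $\Pi_T$ running to the end of the episode. Let $\delta_j$ be the total variation between the laws of $(Y,\Pi_j)$ under $\mathbb P_{j+1}$ and $\mathbb P_j$, and set $\delta_{-1}=0$.

The real experiment is $\mathbb P_{T+1}$. Under $\mathbb P_T$, the transcript is independent of $y_{e,k}$. So it suffices to prove $\delta_T\le1/8$.

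Fix $0\le j\le T$. Write $Q=Q_j$ and $u=u_{e,j+1}$, so that $Q_{j+1}=Q+p(P_u-\gamma)$. Define

$$\Lambda(A)=\frac{Q_{j+1}[A]}{Q[A]},\qquad R(A)=\frac{1+P_u[A]}{Q[A]}.$$

Then $\Lambda\ge1/2$ and $|\Lambda-1|\le pR$.

*Cost of each step.* Given $Y$ and the transcript, the uninterviewed types are independent, each conditioned on its cell. A step that refines $A$ to $A'$ has likelihood ratio $\Lambda(A')/\Lambda(A)$.

For one participant's poll answer, the $\chi^2$ bound gives

$$h^2\le2p^2\,\mathbb E_Q[R(A')^2\mid A].$$

For an interview, $A'$ is a single point. Since $\mathbb E_Q[R(A')\mid A]=R(A)$, the total variation bound gives

$$h^2\le\mathbb E_Q\big[\,|\Lambda(A')-\Lambda(A)|\;\big|\;A\big]\le2pR(A).$$

Index all polls in $\Pi_j$, including those of earlier episodes, by $s\ge1$. Let $A_{i,s}$ be participant $i$'s cell after poll $s$. Let $S_s=\sum_iR(A_{i,s})^2$, summed over those not interviewed before that poll. Let $\bar S_s$ be its conditional mean under $\mathbb P_j$, given $Y$ and the preceding transcript.

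Before any poll, $R=2$. Accordingly put $S=4N+\sum_sS_s$ and $\bar S=4N+\sum_s\bar S_s$. Distinct interviewees correspond to distinct terms of $S$, so Cauchy–Schwarz yields

$$V\le2p^2\bar S+2p\sqrt{nS}.\tag{6}$$

*Bounding $\bar S$ in the preceding experiment.* Put $j^-=\max(j-1,0)$ and $Q'=Q_{j^-}$. Write $A=A_{i,s-1}$ and $A'=A_{i,s}$. By (5), participant $i$'s contribution to $\bar S_s$ is

$$\mathbb E_\gamma\Big[\frac{(1+P_u[A'])^2}{Q[A']\,Q[A]}\,\Big|\,A\Big]\le\frac4{Q'[A]}\,\mathbb E_\gamma\big[(1+P_u[A'])^2\mid A\big].$$

Take expectations under $\mathbb P_{j^-}$. The factor $1/Q'[A]$ changes the measure to the experiment in which $g_i\sim\gamma$ and all other types come from $Q'$.

In that experiment, $u$ is independent of all types and of all announcements before poll $s$. For $j\ge1$, this is because neither involves $y_{e,j}$ or $y_{e,j+1}$. For $j=0$, it is because $Q_0$ involves no vector of episode $e$, and all polls in $\Pi_0$ precede that episode.

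Condition on the other types and on those announcements. The questions put to $i$, stopped if $i$ is interviewed, now follow a fixed adaptive rule. Lemma 4 bounds the expected contribution by $4(2+2\cdot2)=24$. Therefore

$$\mathbb E_{j^-}\bar S\le s_0:=28NET.$$

*Induction.* Let $a=32k$. For $j\ge1$, the variable $\bar S$ is a function of $(Y,\Pi_{j-1})$. So for every $j\ge0$, Markov's inequality gives

$$\mathbb P_j(\bar S>as_0)\le\delta_{j-1}+1/a.$$

Now stop the sum $S$ just before its predictable counterpart exceeds $as_0$. The stopped sum has mean at most $as_0$, so

$$\mathbb P_j(S>a^2s_0,\ \bar S\le as_0)\le1/a.$$

Outside these two events, (6) gives $V\le v:=2p^2as_0+2pa\sqrt{ns_0}$. The hypothesis on $N$ makes $v\le1/(2048k^2)$. Apply Lemma 5, with $Y$ as the first element of the sequence:

$$\delta_j\le\delta_{j-1}+\frac2a+2\sqrt{2v}\le\delta_{j-1}+\frac1{8k}.$$

Summing over the $k$ values of $j$ completes the proof. ∎

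**The decision problem.** Set

$$\omega=\frac1{2\sqrt{k+1}},\qquad\zeta=\frac{\rho\,\omega}{28k},\qquad M=\lceil8/\zeta^2\rceil,\qquad d=\lceil C\zeta^{-2}\log N\rceil .$$

Then $M=O(bET^4)$, so the hypothesis of the theorem implies that of Lemma 6.

Put $a_i=(g_i''-g_i')/\sqrt{2d}$ and $\theta_i=(a_i,0,0)$. Add two publicly known participants $\theta_\pm=(0,1,\pm1)$. Using $N+2$ participants changes only constants.

The Euclidean ball is a limit of sums of segments. So there is a set $\mathcal B=\sum_l[-h_l,h_l]$ lying between the centered balls of radii $1-\zeta$ and $1$. In episode $e$, write $v_j=y_{e,j}/\sqrt d$. Offer binary decisions with features $\pm(h_l,\langle v_0,h_l\rangle,0)$, and one more with features $\pm(0,0,\omega)$. Then

$$\mathcal Z_e=\{(z,\langle v_0,z\rangle,s):z\in\mathcal B,\ |s|\le\omega\}.$$

These options depend only on the announced vector $y_{e,0}$.

Let $z^\circ=\omega\sum_{j=0}^kv_j$. Let $\mathcal E$ be the event that the following hold in every episode.

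1. $\|v_0\|$ and all $\|a_i\|$ are within $\zeta$ of $1$.
2. $\|z^\circ\|\le3/4$, $|\langle v_0,z^\circ\rangle-\omega|\le\zeta$, and $|\langle a_i,z^\circ\rangle|\le\zeta$ for all $i$.
3. Each link $(e,j)$ is nonempty, and its mean $a_i$ is within distance $\zeta$ of $\rho(v_j-v_{j-1})/\sqrt2$.

Given the link memberships, $a_i\sim\mathcal N(0,I/d)$ and $z^\circ\sim\mathcal N(0,I/(4d))$. They are jointly Gaussian and uncorrelated, hence independent. Each link has at least $M/2$ members except with probability $\exp(-M/8)$. In that case, the error in item 3 is Gaussian with covariance at most $\zeta^2I/(4d)$. Gaussian concentration bounds each remaining failure probability by $C\exp(-cd\zeta^2)$. A union bound gives $\Pr(\mathcal E)\ge3/4$.

**A fair lottery reveals the end of the chain.** Work on $\mathcal E$. Ordinary participants have $U_i^{\max}\in[1-2\zeta,1+\zeta]$. For the two added participants, this interval is shifted up by $\omega$. The lottery with $z=z^\circ$ and $s=0$ shows that $\Phi_e^\star\le1+2\zeta$.

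Suppose a lottery with parameters $(z,s)$ has gap at most $\zeta$. Then $\langle a_i,z\rangle\ge-5\zeta$ for every $i$. Averaging the constraints of the two added participants gives $\langle v_0,z\rangle\ge\omega-5\zeta$. Averaging over link $(e,j)$ gives

$$\langle v_j-v_{j-1},z\rangle\ge-6\sqrt2\,\zeta/\rho .$$

Summing over $j$,

$$\langle v_k,z\rangle\ge\omega-14k\zeta/\rho=\omega/2.\tag{7}$$

If $v_k$ is independent of $z$, Chebyshev's inequality bounds the probability of (7) by $4/(d\omega^2)\le1/(8T)$. By Lemma 6,

$$\Pr(\mathcal E\text{ and }G_e>\zeta)\ge\tfrac34-\tfrac18-\tfrac18=\tfrac12 .$$

This holds even if the coordinator is scored on the best of $T$ lotteries, as in the original definition of $G_e$.

Hence some instance in $\mathcal E$ has expected total gap at least $E\zeta/2$. On $\mathcal E$, all preferences and plan features have norm at most $2$. Halving both gives (A1) and a gap of at least $E\zeta/8\ge c\sqrt{E/b}/T^2$.

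For the welfare variant, subtract $\omega$ from the middle coordinate of every plan, by shifting both options of the last decision. The lottery $(z^\circ,0)$ then gives everyone utility at least $-\zeta$. A gap of at most $\zeta$ forces $\langle a_i,z\rangle\ge-2\zeta$ and $\langle v_0,z\rangle\ge\omega-2\zeta$, so (7) follows as before. Since $\theta_i$ is linear in $g_i$, Lemma 6 also covers exact linear polls. ∎

### B.4 Proof of Theorem 3

**Part (a).** For the upper bound, run Algorithm 1 afresh in each episode, with failure probability $\delta/E$ and hence $T\ge C\log(NE/\delta)$. For the lower bound, draw each episode independently from the construction above with $E=1$, conditioned on $\mathcal E$. Earlier episodes then carry no information about the current one.

**Part (b), upper bound.** This is Clarkson's reweighting argument. Let $s=\lceil T^2\log2N\rceil$, and call a lottery *sparse* if it is uniform on a multiset of $s$ options. Sampling from an optimal lottery and applying Hoeffding's inequality shows that some sparse lottery has gap at most $1/T$.

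Start with unit weights. In round $t$, interview $\lceil T(s\log K+\log(ET/\delta))\rceil$ participants drawn by weight. Choose the sparse lottery $z_t$ that minimizes their largest divergence $\lambda_t$. Then $\lambda_t\le\Phi_e^\star+1/T$. Ask everyone whether $D_i(z_t)>\lambda_t$, and double the weights of those who say yes.

By a union bound over the at most $K^s$ sparse lotteries, these participants hold at most a $1/T$ fraction of the weight, except with probability $\delta/(ET)$. The total weight therefore stays below $3N$, so nobody is doubled more than $\log_2(3N)$ times. The average of the $z_t$ has gap at most $(1+\log_2(3N))/T$.

**Part (b), lower bound.** Episodes can be drawn independently, so take $E=1$. Use the types (4), writing $y_j=y_{1,j}$, with

$$\zeta=\frac1{5(k+1)},\qquad d=\lceil\exp(CbT^2\log2T)\log N\rceil,\qquad M=\lceil C\zeta^{-2}\log d\rceil .$$

Let $\psi(t)=\mathbb E\operatorname{sgn}(\rho t+\sqrt{1-\rho^2}\,Z)$ for a standard normal $Z$, and put $f_j(x)=\psi(y_j(x))$.

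The options are pairs $(x,s)\in[d]\times\{-2,2\}$. Participant $i$ has utility $\operatorname{sgn}g_i''(x)-\operatorname{sgn}g_i'(x)$. Two added participants have utilities $f_0(x)\pm s$. Rescaling to $[0,1]$ costs only a constant factor.

Let $X^\circ$ be the set of $x$ with $f_j(x)\ge1-\zeta$ for all $j$. For $t\ge0$ we have $\psi(t)\ge1-2\exp(-\rho^2t^2/2)$. So each $x$ lies in $X^\circ$ independently with probability $\exp(-O(bT^2\log2T))$. By Chernoff and Hoeffding bounds, the following hold together with probability at least $7/8$.

- $|X^\circ|\ge C\zeta^{-2}\log N$.
- Every ordinary participant has maximum utility $2$, and average utility at least $-2\zeta$ on $X^\circ$.
- Each link $j$ is nonempty, and its mean utility is within $\zeta$ of $f_j-f_{j-1}$ at every option.

On this event, the uniform lottery on $X^\circ\times\{-2,2\}$ shows that $\Phi^\star\le2+2\zeta$. A lottery $z$ with gap at most $\zeta$ gives every ordinary participant utility at least $-3\zeta$. Averaging the two added participants gives $\mathbb E_zf_0\ge1-4\zeta$. Each link loses at most $4\zeta$, so

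$$\mathbb E_zf_k\ge1-4(k+1)\zeta>0 .$$

Since $\psi$ is odd, the inequality $\mathbb E_zf_k>0$ has probability at most $1/2$ when $y_k$ is independent of $z$. By Lemma 6, the gap exceeds $\zeta$ with probability at least $7/8-1/2-1/8=1/4$. The expected gap per episode is therefore $\Omega(1/T)$. ∎
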